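# A Short Proof of the Semismoothness of Projection Mappings under Nondegenerate Affine Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goh and Meng studied the projection onto the preimage of a closed convex set $K$ under an affine mapping. Assuming nondegeneracy and a condition on the generalized Jacobian of the projection onto $K$, they showed that their KKT system has a locally Lipschitz solution mapping, which inherits four semismoothness properties from that projection. We prove this theorem without any implicit function theorem. Banach's contraction principle yields the solution mapping and an error bound. Applied to a convex combination of two solutions, the error bound transfers all four properties at once. We also give short proofs of the applications, under nondegeneracy, to the second-order cone, the semidefinite cone and the maximum eigenvalue function.

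**Key words:** Projection mappings, semismooth functions, nondegeneracy, Douglas–Rachford operator, Moreau–Yosida regularization.

## 1. Introduction

Let $X$ and $Y$ be finite dimensional inner product spaces, $K\subseteq Y$ a nonempty closed convex set, and $G:X\to Y$ an affine mapping with linear part $A$. We are concerned with the dependence on $y\in X$ of the solution of

$$
\begin{aligned}
\min\ & \tfrac12\|x-y\|^2\\
\text{s.t.}\ & G(x)\in K,\quad x\in X.
\end{aligned}\tag{1}
$$

This solution is $\Pi_{G^{-1}(K)}(y)$, where $\Pi_D$ stands for the metric projection onto $D$.

Semismoothness, defined by Mifflin [13] and extended to mappings by Qi and Sun [16], is the standard hypothesis for fast convergence of nonsmooth Newton methods. The main result of Goh and Meng [7, Theorem 3.1] states that, under nondegeneracy and Assumption 3.1 below, the solution of their Karush–Kuhn–Tucker (KKT) system for (1) is locally Lipschitz in $y$ and inherits the semismoothness of $\Pi_K$. Their proof uses structural properties of $\partial\Pi_K$ from [12] to show that a partial generalized Jacobian is nonsingular. The two conclusions are then taken from Clarke's implicit function theorem [4] and from its semismooth versions by Gowda [8] and Sun [20].

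Related results in [12, 15] also rest on nonsmooth inverse function theorems. More recently, Smulansky, Hoheisel and Nghia [19, Proposition 3.6] obtained Lipschitz continuity and semismoothness for monotone generalized equations under a coderivative condition. They use the Mordukhovich criterion, proto-differentiability and the semismooth\* property of [6], and that proposition does not address strong semismoothness.

The proof given here needs only the theorems of Rademacher, Fubini and Banach. It rests on two observations.

- The hypotheses make a fixed point form of the KKT system a local contraction. This gives existence, Lipschitz continuity and an error bound.
- Semismoothness can be read off from the gap between a mapping and its chords. A convex combination of two KKT points solves the system up to this gap for the projection, so the error bound controls the gap for the solution mapping.

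Several ingredients are known. We use Robinson's normal map [17] and the Douglas–Rachford operator of Lions and Mercier [11]. Bolte, Pauwels and Silveti-Falls [1] studied path differentiability of solution mappings through contractive splitting operators. Kang, Jiang and Yang [10] used nondegeneracy to exclude fixed vectors of a linearized splitting operator in semidefinite programming. Our chord criterion is a variant of characterizations in [5, 16, 18, 21]. The contribution is the use of a single chord inequality in place of the implicit function theorems. The separate result [7, Theorem 3.2], on nonlinear $G$ under a second-order condition, is not treated.

Section 2 contains the definitions and the chord criterion, and Section 3 proves the main theorem. Section 4 verifies Assumption 3.1 for the second-order and semidefinite cones without computing their generalized Jacobians. Section 5 deals with the maximum eigenvalue function.

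## 2. Preliminaries

Let $\Phi$ be a mapping between finite dimensional inner product spaces that is Lipschitz near a point $a$. Its derivative $J\Phi$ exists almost everywhere there, by Rademacher's theorem. Clarke's generalized Jacobian $\partial\Phi(a)$ is the convex hull of all limits of $J\Phi(a_k)$ with $a_k\to a$. It is compact.

DEFINITION 2.1. The mapping $\Phi$ is *$G$-semismooth* at $a$ if

$$
\max_{V\in\partial\Phi(b)}\|\Phi(b)-\Phi(a)-V(b-a)\|=o(\|b-a\|)\quad\text{as } b\to a,
$$

and *strongly $G$-semismooth* at $a$ if this maximum is $O(\|b-a\|^2)$. If $\Phi$ is also directionally differentiable at $a$, it is called *semismooth* or *strongly semismooth*, respectively.

We recall a form of Clarke's mean value theorem [4, Section 2.6], with its proof.

LEMMA 2.1. *Suppose $u_k,v_k\to a$, $\tau_k>0$ and $(u_k-v_k)/\tau_k\to h$. Then every cluster point of the bounded sequence $(\Phi(u_k)-\Phi(v_k))/\tau_k$ equals $Vh$ for some $V\in\partial\Phi(a)$.*

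*Proof.* Let $\mathcal V_\varepsilon$ be the compact convex set of linear mappings within distance $\varepsilon>0$ of $\partial\Phi(a)$. On a small ball about $a$, all derivatives of $\Phi$ lie in $\mathcal V_\varepsilon$. By Fubini's theorem, for almost all pairs $u,v$ in this ball we can integrate $J\Phi$ from $v$ to $u$, which gives $\Phi(u)-\Phi(v)\in\mathcal V_\varepsilon(u-v)$. By continuity this holds for all pairs. Hence each cluster point lies in $\mathcal V_\varepsilon h$, and we let $\varepsilon\downarrow0$. □

For $0<t<1$, define the *chord gap*

$$
\Delta_t\Phi(a,b):=\Phi((1-t)a+tb)-(1-t)\Phi(a)-t\Phi(b).
$$

It is linear in $\Phi$ and vanishes when $\Phi$ is affine. Its slopes at the two ends of the chord are

$$
\sigma_0(b):=\limsup_{t\downarrow0}\frac{\|\Delta_t\Phi(a,b)\|}{t},\qquad
\sigma_1(b):=\limsup_{t\uparrow1}\frac{\|\Delta_t\Phi(a,b)\|}{1-t}.
$$

PROPOSITION 2.1. *With all estimates taken as $b\to a$,*

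(i) *$\Phi$ is directionally differentiable at $a$ if and only if $\sigma_0(b)=o(\|b-a\|)$;*

(ii) *$\Phi$ is $G$-semismooth at $a$ if and only if $\sigma_1(b)=o(\|b-a\|)$, and strongly $G$-semismooth at $a$ if and only if $\sigma_1(b)=O(\|b-a\|^2)$.*

*Proof.* Translate so that $a=0$ and $\Phi(0)=0$. Then $\Delta_t\Phi(0,b)=\Phi(tb)-t\Phi(b)$.

Part (i). If the directional derivative exists, then $\sigma_0(b)=\|\Phi'(0;b)-\Phi(b)\|$. This is $o(\|b\|)$, because the equi-Lipschitz mappings $d\mapsto\Phi(sd)/s$ converge uniformly on the unit sphere as $s\downarrow0$. Conversely, if $\sigma_0(b)=o(\|b\|)$, then for each $d$,

$$
\limsup_{t\downarrow0}\Big\|\frac{\Phi(td)}{t}-\frac{\Phi(sd)}{s}\Big\|=\frac{\sigma_0(sd)}{s}\to0\quad\text{as } s\downarrow0 .
$$

So the difference quotients satisfy Cauchy's criterion.

Part (ii). We have

$$
\frac{\Delta_t\Phi(0,b)}{1-t}=\Phi(b)-\frac{\Phi(b)-\Phi(tb)}{1-t}.
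$$

Lemma 2.1 at the point $b$ gives $\sigma_1(b)\le\max_{V\in\partial\Phi(b)}\|\Phi(b)-Vb\|$, which proves necessity. Where $\Phi$ is differentiable, $\sigma_1(b)=\|\Phi(b)-J\Phi(b)b\|$. A bound of the form $\varepsilon\|b\|$ or $c\|b\|^2$ for this quantity on an open ball is preserved by limits and convex combinations of derivatives. It therefore holds for $\|\Phi(b)-Vb\|$ with any $V\in\partial\Phi(b)$, which proves sufficiency. □

COROLLARY 2.1. *Let $\Psi$ and $\zeta$ be Lipschitz near $a$, and $\Phi$ Lipschitz near $\zeta(a)$. Suppose that, for some $c$, all $b$ near $a$ and all $t\in(0,1)$,*

$$
\|\Delta_t\Psi(a,b)\|\le c\,\|\Delta_t\Phi(\zeta(a),\zeta(b))\|.
$$

*Then each property in Definition 2.1 passes from $\Phi$ at $\zeta(a)$ to $\Psi$ at $a$.*

*Proof.* Each slope for $\Psi$ at $b$ is at most $c$ times the corresponding slope for $\Phi$ at $\zeta(b)$, and $\|\zeta(b)-\zeta(a)\|=O(\|b-a\|)$. Apply Proposition 2.1. □

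## 3. Semismoothness of Projection Mappings

For $P:Y\to Y$, consider the system

$$
\mathcal H(x,\Lambda;y):=\begin{bmatrix}x-y-A^*\Lambda\\ \Lambda-P(\Lambda-G(x))\end{bmatrix}=0.\tag{2}
$$

Goh and Meng take $P=\Pi_K$, which gives the KKT system of (1) when $K$ is a self-dual cone. For a general closed convex set, the KKT system is (2) with $P=P_K$, where

$$
P_K(z):=z+\Pi_K(-z).
$$

Indeed, the second equation then says that $G(x)\in K$ and that $-\Lambda$ is normal to $K$ at $G(x)$. For self-dual cones, $P_K=\Pi_K$ by Moreau's decomposition [14].

We allow both choices of $P$. All we use is that $2P-I$, and hence $P$, is nonexpansive. This follows by expanding squares in the projection inequality $\|\Pi_Ku-\Pi_Kv\|^2\le\langle\Pi_Ku-\Pi_Kv,u-v\rangle$.

Fix a solution $(\bar x,\bar\Lambda)$ of (2) at $y=\bar y$, and put $\bar z:=\bar\Lambda-G(\bar x)$. Write $T_K$ for the tangent cone of $K$, and $\operatorname{lin}T:=T\cap(-T)$. The two hypotheses are those of [7]. The first comes from [2], and the second is credited in [7] to Shapiro.

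DEFINITION 3.1. A point $\bar x\in G^{-1}(K)$ is *nondegenerate* if

$$
AX+\operatorname{lin}T_K(G(\bar x))=Y.\tag{3}
$$

ASSUMPTION 3.1. If $V\in\partial P(\bar z)$ and $Vh=h$, then $h\perp\operatorname{lin}T_K(G(\bar x))$.

THEOREM 3.1. *Let $G$ be affine, let $P$ be $\Pi_K$ or $P_K$, and let $\mathcal H(\bar x,\bar\Lambda;\bar y)=0$. Suppose that $\bar x$ is nondegenerate and that Assumption 3.1 holds. Then:*

(i) *on an open neighborhood $\mathcal N$ of $\bar y$ there is a Lipschitz mapping $(x(\cdot),\Lambda(\cdot))$, equal to $(\bar x,\bar\Lambda)$ at $\bar y$, with $\mathcal H(x(y),\Lambda(y);y)=0$ for all $y\in\mathcal N$;*

(ii) *if $y\in\mathcal N$ and $P$ is $G$-semismooth (semismooth, strongly $G$-semismooth, strongly semismooth) at $\Lambda(y)-G(x(y))$, then the pair $(x(\cdot),\Lambda(\cdot))$ and both its components have the same property at $y$. In particular, if $P$ has the property around $\bar z$, they have it around $\bar y$.*

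*Proof.* Set $M:=AA^*$ and $F(z):=z-(I-M)P(z)$. The substitution $z=\Lambda-G(x)$ turns (2) into

$$
F(z)+G(y)=0,\qquad \Lambda=P(z),\qquad x=y+A^*\Lambda.\tag{4}
$$

With $C:=(I+M)^{-1}(I-M)$, the first equation says that $z$ is a fixed point of the Douglas–Rachford operator

$$
\begin{aligned}
D_y(z)&:=z-(I+M)^{-1}\big(F(z)+G(y)\big)\\
&\phantom{:}=\tfrac12\big[z+C(2P(z)-z)\big]-(I+M)^{-1}G(y).
\end{aligned}
$$

The self-adjoint mapping $C$ has eigenvalues $(1-\mu)/(1+\mu)\in(-1,1]$, where $\mu\ge0$ runs over the eigenvalues of $M$. Hence $\|Cg\|\le\|g\|$, and equality forces $Cg=g$ and $A^*g=0$.

*Contraction.* We claim that $D_{\bar y}$ has a Lipschitz constant $q<1$ on some closed ball $B$ with center $\bar z$ and radius $r>0$. Otherwise there are $u_k\neq v_k$ tending to $\bar z$ with

$$
\|D_{\bar y}(u_k)-D_{\bar y}(v_k)\|\ge(1-1/k)\,\tau_k,\qquad \tau_k:=\|u_k-v_k\|.
$$

By Lemma 2.1, along a subsequence we have $(u_k-v_k)/\tau_k\to h$ and $(P(u_k)-P(v_k))/\tau_k\to Vh$, with $V\in\partial P(\bar z)$. Put $g:=2Vh-h$. Since $2P-I$ is nonexpansive,

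$$
\|Cg\|\le\|g\|\le\|h\|=1,\qquad\text{while}\qquad\|h+Cg\|\ge2.
$$

Thus $Cg=h$ and $\|Cg\|=\|g\|$. It follows that $g=h$, that is, $Vh=h$, and that $A^*h=0$. By Assumption 3.1, the unit vector $h$ is orthogonal to both summands in (3), a contradiction.

*Part (i).* Let $\mathcal N$ be an open ball about $\bar y$ on which $\|G(y)-G(\bar y)\|\le(1-q)r$. For $y\in\mathcal N$, the mapping $D_y$ differs from $D_{\bar y}$ by a constant of norm at most $(1-q)r$, so it is a contraction of $B$ into itself. Let $z(y)\in B$ be its fixed point. Then $z(\bar y)=\bar z$, and

$$
(1-q)\|z-z(y)\|\le\|z-D_y(z)\|\le\|F(z)+G(y)\|\qquad(z\in B,\ y\in\mathcal N).\tag{5}
$$

Taking $z=z(y')$ gives $(1-q)\|z(y')-z(y)\|\le\|A(y-y')\|$. So $z(\cdot)$ is Lipschitz, and so are the mappings $\Lambda(\cdot)$ and $x(\cdot)$ defined by (4).

*Part (ii).* For $y_0,y_1\in\mathcal N$ and $0<t<1$, put

$$
y_t:=(1-t)y_0+ty_1,\qquad z_t:=(1-t)z(y_0)+tz(y_1),\qquad e:=\Delta_tP(z(y_0),z(y_1)).
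$$

Averaging the equations $F(z(y_i))+G(y_i)=0$ with weights $1-t$ and $t$ gives $F(z_t)+G(y_t)=(M-I)e$. By (5),

$$
\|z_t-z(y_t)\|\le\kappa\|e\|,\qquad\kappa:=\|M-I\|/(1-q).
$$

Moreover, (4) gives

$$
\Delta_t\Lambda(y_0,y_1)=P(z(y_t))-P(z_t)+e,\qquad \Delta_tx(y_0,y_1)=A^*\Delta_t\Lambda(y_0,y_1).
$$

Therefore

$$
\|\Delta_t(x,\Lambda)(y_0,y_1)\|\le(1+\|A\|)(1+\kappa)\,\|\Delta_tP(z(y_0),z(y_1))\|.\tag{6}
$$

Corollary 2.1, with $\zeta=z(\cdot)$, completes the proof. □

The case $P=\Pi_K$ is [7, Theorem 3.1], with the semismoothness assertion sharpened to a pointwise one. In the case $P=P_K$, the KKT conditions are sufficient for the convex problem (1), so $x(\cdot)=\Pi_{G^{-1}(K)}$ on $\mathcal N$. Since $\Delta_tP_K(a,b)=\Delta_t\Pi_K(-a,-b)$, the hypothesis in (ii) is then the corresponding property of $\Pi_K$ at $G(x(y))-\Lambda(y)$.

## 4. Second-Order and Semidefinite Cones

In this section $K$ is either the second-order cone $\{(w,\tau)\in\mathbb R^n\times\mathbb R:\|w\|\le\tau\}$ or the cone $S^n_+$ of positive semidefinite matrices, with the trace inner product. Both are self-dual. We derive Assumption 3.1 from their symmetries. For the connection between cone automorphisms and complementarity, see Gowda and Tao [9].

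PROPOSITION 4.1. *Let $z\in Y$, $s=\Pi_K(z)-z$ and $V\in\partial\Pi_K(z)$. If $Vh=h$, then $h\perp\operatorname{lin}T_K(s)$.*

*Proof.* Put $\Lambda=\Pi_K(z)$, so that $\Lambda$ and $s$ are orthogonal elements of $K$. Let $L$ be a linear mapping with $e^{tL}K=K$ for all real $t$. By self-duality, $e^{-tL^*}\Lambda$ and $e^{tL}s$ are again orthogonal elements of $K$. Hence

$$
\Pi_K\big(e^{-tL^*}\Lambda-e^{tL}s\big)=e^{-tL^*}\Lambda .
$$

If $\Pi_K$ is differentiable at $z$, differentiation at $t=0$ gives

$$
V(L^*\Lambda+Ls)=L^*\Lambda.\tag{7}
$$

As $\Lambda$ and $s$ depend continuously on $z$, limits and convex combinations extend (7) to every $z$ and every $V\in\partial\Pi_K(z)$. From $\|V\|\le1$ and $Vh=h$ we get $\|V^*h-h\|^2\le0$, so $V^*h=h$. Pairing (7) with $h$ now yields

$$
\langle h,Ls\rangle=0.\tag{8}
$$

Every element of $K\cap s^\perp$ is nonnegative on $T_K(s)$, and so is orthogonal to $\operatorname{lin}T_K(s)$. It is therefore enough to show that $h$ lies in the span of $K\cap s^\perp$.

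For $S^n_+$, take $L(S)=ES+SE^T$ with $E$ an arbitrary matrix, so that $e^{tL}S=e^{tE}Se^{tE^T}$. Then (8) gives $sh=0$. By its spectral decomposition, $h$ is a linear combination of matrices $vv^T$ with $sv=0$, and these lie in $K\cap s^\perp$.

For the second-order cone, the case $s=0$ is immediate because $K$ spans $Y$. Otherwise write $s=(w,\tau)$ with $\tau>0$, and $h=(h',\eta)$. The mappings $L(u,\theta)=(\theta a,\langle a,u\rangle)$, $a\in\mathbb R^n$, generate hyperbolic rotations preserving $K$. For them, (8) gives $\tau h'+\eta w=0$, so $h$ is a multiple of $(-w,\tau)\in K$. The choice $L=I$ gives $h\perp s$, as required. □

THEOREM 4.1. *Let $K$ be one of these two cones, and let $G$ be affine with $G^{-1}(K)\ne\emptyset$. If $\bar x=\Pi_{G^{-1}(K)}(\bar y)$ is nondegenerate, then $\Pi_{G^{-1}(K)}$ is strongly semismooth near $\bar y$.*

*Proof.* If $G(X)$ missed the interior of $K$, a separating hyperplane would pass through $G(\bar x)$, and its normal would be orthogonal to both summands in (3). So Slater's condition holds, and (2) has a solution $(\bar x,\bar\Lambda)$ at $\bar y$. Proposition 4.1 with $z=\bar z$ and $s=G(\bar x)$ gives Assumption 3.1. The projection $\Pi_K$ is strongly semismooth everywhere, by [3] for the second-order cone and by [21] for $S^n_+$. Apply Theorem 3.1. □

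## 5. Maximum Eigenvalue Problem

Given symmetric $n\times n$ matrices $A_0,\dots,A_m$, define

$$
f(x):=\lambda_{\max}\Big(A_0+\sum_{i=1}^m x_iA_i\Big),\qquad G(x,\tau):=\tau I-A_0-\sum_{i=1}^m x_iA_i .
$$

The function $f$ is convex and Lipschitz, with constant $\ell$, say. Its epigraph is $\Omega=G^{-1}(S^n_+)$. Nondegeneracy now refers to this $G$ and to $K=S^n_+$. Theorem 4.1 contains [7, Theorem 5.1] as a special case.

THEOREM 5.1. *If $\Pi_\Omega(\bar y,\bar\tau)$ is nondegenerate, then $\Pi_\Omega$ is strongly semismooth near $(\bar y,\bar\tau)$.*

For $\epsilon>0$, the Moreau–Yosida regularization of $f$ is

$$
\hat f_\epsilon(y):=\min_x\Big\{f(x)+\frac\epsilon2\|x-y\|^2\Big\}.
$$

The minimizer $p(y)$ is nonexpansive in $y$, and $\nabla\hat f_\epsilon(y)=\epsilon(y-p(y))$ [14]. The next result is [7, Theorem 5.2], with nondegeneracy imposed at the point where its proof uses it. The reduction to $\Pi_\Omega$ is due to Meng, Sun and Zhao [12]. Here it follows from a second chord inequality.

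THEOREM 5.2. *If $(p(\bar y),f(p(\bar y)))$ is nondegenerate, then $p$ and $\nabla\hat f_\epsilon$ are strongly semismooth near $\bar y$.*

*Proof.* Define the Lipschitz mapping $v(y):=(y,f(p(y))-1/\epsilon)$. The optimality condition $\epsilon(y-p(y))\in\partial f(p(y))$ says that $(y-p(y),-1/\epsilon)$ is normal to $\Omega$ at $(p(y),f(p(y)))$. Hence

$$
\Pi_\Omega(v(y))=(p(y),f(p(y))).
$$

In particular $v(\bar y)\notin\Omega$, and $\Pi_\Omega$ is strongly semismooth near $v(\bar y)$ by Theorem 5.1.

Take a ball about $v(\bar y)$ that is disjoint from $\Omega$. The nonexpansive mapping $\Pi_\Omega$ sends it into the graph of $f$. So, on this ball, the last component of $\Pi_\Omega$ has Lipschitz constant $q=\ell/\sqrt{1+\ell^2}<1$.

For $y_0,y_1$ near $\bar y$, let $y_t$ be as before and put

$$
v_t:=(1-t)v(y_0)+tv(y_1),\qquad e:=\Delta_t\Pi_\Omega(v(y_0),v(y_1)),\qquad\eta:=\Delta_t(f\circ p)(y_0,y_1).
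$$

Then

$$
v(y_t)-v_t=(0,\eta),\qquad\big(\Delta_tp(y_0,y_1),\,\eta\big)=\Pi_\Omega(v(y_t))-\Pi_\Omega(v_t)+e .
$$

The last component gives $|\eta|\le q|\eta|+\|e\|$. Consequently,

$$
\|\Delta_tp(y_0,y_1)\|\le|\eta|+\|e\|\le\frac{2-q}{1-q}\,\|e\|.
$$

Since $\Delta_t\nabla\hat f_\epsilon=-\epsilon\,\Delta_tp$, Corollary 2.1 applies to both mappings. □
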